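\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\vol}{\operatorname{vol}}
\newcommand*{\He}{\mathrm{He}}
\newcommand*{\T}{\mathsf{T}}
\newcommand*{\bc}{\mathbf{c}}
\newcommand*{\bo}{\mathbf{o}}
\newcommand*{\bk}{\mathrm{b}}
\newcommand*{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{Effective dimension of wide ReLU networks}
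\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective dimension is meant to count the active parameters of a model. It is defined by an integral over parameter space, which for neural networks is estimated from one or a few sampled points. We determine this integral to leading order for wide ReLU networks of any fixed depth with Gaussian inputs. With $d$ parameters, $H\ge2$ hidden layers of width $w$ and resolution $\kappa$, the global effective dimension is asymptotic to $d\,\big(1+\frac{(H-1)^2}{H}\frac{\log w}{\log\kappa}\big)$. It can therefore exceed the number of parameters by an arbitrarily large factor. For the local effective dimension near a random initialization we find an explicit formula with a sequence of phase transitions in the radius of the ball. The excess over $d$ comes from exponentially rare networks, and we prove that exponentially many Monte Carlo samples do not detect it.
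\end{abstract}

\section{Introduction}
Counting parameters is a crude way to measure the capacity of a neural network, because many parameters may have little influence on its predictions. The effective dimension~\cite{BFGM,power} refines this count by means of the Fisher information. Abbas, Sutter, Figalli and Woerner~\cite{ASFW} introduced a local version, supported on a ball of radius $\eps$ around a trained parameter. They interpret its ratio to the number of parameters as the proportion of active ones.

Both versions average the square root of a determinant over a set of parameters. In computations, this average is replaced by the value at the centre of the ball or by a Monte Carlo estimate. The two replacements agree closely in the experiments of~\cite{ASFW}, but neither has been compared with the integral itself. What, then, is the effective dimension of a feedforward network, and is it a number of active parameters?

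The difficulty is that the determinant has as many factors as the domain has dimensions. If this number is $d$, a set of relative volume $\ee^{-Cd}$ is penalized by only a constant factor per eigenvalue. Evaluating the integral thus amounts to finding the largest Fisher determinant that a network can sustain on such a set. We solve this problem to leading order for wide ReLU networks, with the following results (see also Table~\ref{tab}).
\begin{itemize}
\item We determine the global effective dimension (Theorem~\ref{thm_global}). For a fixed number of data, its ratio to $d$ diverges with the width as soon as there are two hidden layers.
\item We determine the local effective dimension for all radii $\eps\le\sqrt w$, simultaneously for all centres within distance $\eps/2$ of a random initialization (Theorem~\ref{thm_local}). The centre enters only through the average trace of the Fisher information.
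\item For deep networks we obtain nearly matching bounds around every centre with bounded operator norms, however it was trained (Theorem~\ref{thm_any}).
\item At a random initialization, the midpoint and Monte Carlo approximations return $d$ to leading order (Proposition~\ref{prop_MC}). This is correct for bounded radii, including the radius $1/\sqrt n$ used in~\cite{ASFW}. It is wrong once the radius is a positive power of the resolution.
\end{itemize}

\begin{table}[!htb]
\centering
\def\arraystretch{1.4}
\begin{tabular}{l|l}
Parameter set & Limit of (effective dimension)$/d$\\ \hline
Initialization, or sampled points around it & $1$\\
Ball around the initialization, $\beta\le0$ & $1$\\
Ball around the initialization, $0<\beta\le\frac12$ & $1+\frac{(H+1)\beta}{\alpha}+\frac1{H\alpha}\sum_{\ell=1}^{H-1}(2\ell\beta-1)_+$\\
Cube $[-1,1]^d$, $H\ge2$ & $1+\frac{(H-1)^2}{H\alpha}$
\end{tabular}
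\caption{\textbf{Normalized effective dimension} of a ReLU network with $H$ hidden layers of width $w\to\infty$, at resolution $\kappa=w^\alpha$ with $\alpha>0$ and radius $\eps=w^\beta$. The initialization has norm of order $w^{1/2}$.}
\label{tab}
\end{table}

\section{Preliminaries}
This section reviews earlier work, fixes the model and records a property of its Fisher information.

\subsection{Related work}
The effective dimension was proposed in~\cite{BFGM}. It was related to generalization in~\cite{power,ASFW} and, in a two-scale form, in~\cite{twoscale}. For Fourier regression models, it is studied through their structure constants in~\cite{fourier}. For a fixed model it converges to the maximal rank of the Fisher information as the number of data tends to infinity~\cite{power}, and for ReLU networks this rank is studied under the name functional dimension~\cite{GLMW}. That limit says nothing about networks that are large compared with the data set. The values reported for neural networks in~\cite{BFGM,power,ASFW,twoscale} are numerical, and we know of no earlier evaluation of the integral for a deep network.

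More is known about the Fisher information at one random parameter. Pennington and Worah~\cite{PW} computed its spectrum for one hidden layer. Karakida, Akaho and Amari~\cite{KAA} derived the mean, second moment and maximum of its eigenvalues for deep networks. For the closely related tangent kernel, smallest eigenvalues are bounded in~\cite{MZ,BAM}, and Benigni and Paquette~\cite{BP} found the limiting spectrum for two layers when data and parameters are proportional in number. These results concern typical parameters, whereas our formulas are governed by atypical ones.

We borrow two techniques. The decoupling of the backward pass from the forward pass was assumed in~\cite{SGGS} and justified by Gaussian conditioning in~\cite{Yang}. We prove the quantitative form that we need. Reserving neurons to transport inputs and collect outputs is familiar from the source and collation channels of approximation theory~\cite{DDFHP}. Here such neurons serve as amplifiers.

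\subsection{ReLU networks}
Fix $H\ge1$ and let $\sigma(t)=t_+=\max\{t,0\}$ act entrywise. A parameter $\theta=(W_1,\dots,W_H,a)$ consists of matrices $W_\ell\in\R^{w\times w}$ and a vector $a\in\R^w$, so $d=Hw^2+w$. The network is
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta(x)=\langle a,h_H\rangle .
\]
The statistical model has inputs $x\sim\cN(0,\id_w)$ and labels with law $\cN(f_\theta(x),1)$. The \emph{initialization} $\theta^0$ has independent $\cN(0,2/w)$ entries~\cite{He}.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We set $\|\theta\|_\op=\max\{\|W_1\|,\dots,\|W_H\|,|a|\}$ and $\log_+=\max\{\log,0\}$. The Euclidean ball of radius $\eps$ around $\theta$ is $\cB_\eps(\theta)$. Constants $c,C>0$ may change from line to line. They, and the meaning of ``large $w$'', may depend on $H$ and on the fixed quantities $\delta,K,\beta,\iota$ below, but on nothing else. ``With high probability'' means with probability tending to one as $w\to\infty$. For example, $\|\theta^0\|_\op\le3$ with high probability. Such standard facts on random matrices and nets can be found in~\cite{Vershynin}.

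\subsection{Fisher information}
Let $s_\ell\in\{0,1\}^w$ be the vector of gates $\mathbf 1\{z_{\ell,i}>0\}$ and let $D_\ell=\operatorname{diag}(s_\ell)$. Backpropagation gives
\[
b_H=a,\quad g_\ell=D_\ell b_\ell,\quad b_{\ell-1}=W_\ell^\T g_\ell,\qquad \nabla_{W_\ell}f=g_\ell\otimes h_{\ell-1},\quad\nabla_af=h_H .
\]
For a vector-valued function $\phi$ of the input, put $\Gamma(\phi)=\E_x[\phi\phi^\T]$. The Fisher information is $F(\theta)=\Gamma(\nabla_\theta f)$. It satisfies
\begin{equation}\label{eq_basic}
F(\lambda\theta)=\lambda^{2H}F(\theta)\quad(\lambda>0),\qquad \E_x|h_H|^2\le\tr F(\theta)\le(H+1)\,w\,\|\theta\|_\op^{2H}.
\end{equation}
We will need that few of its eigenvalues are much smaller than their mean at the initialization, and that this persists when the vectors $b_\ell$ are replaced by constants.

\begin{proposition}\label{prop_typical}
For every $\delta>0$ there is $c>0$ such that, for large $w$, the following holds at $\theta^0$ with probability at least $1-\delta$. Each of the matrices
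\[
\Gamma\big((\sqrt w\,g_\ell\otimes h_{\ell-1})_{\ell=1}^H\big)\qquad\text{and}\qquad\Gamma\big((s_\ell\otimes h_{\ell-1})_{\ell=1}^H\big)
\]
has at most $\delta w^2$ eigenvalues below $c$, and each $\Gamma(h_\ell)$ with $\ell<H$ has at most $\delta w$ eigenvalues below $c$. Moreover, $\E_x|h_H|^2\ge w/2$.
\end{proposition}
Appendix~\ref{app_typical} contains the proof.

\section{Effective dimension of ReLU networks}
For $n$ data and a constant $\gamma$, the resolution used in~\cite{ASFW} is $\kappa=\gamma n/(2\pi\log n)$. The effective dimension depends on $n$ and $\gamma$ only through $\kappa$. We allow any $\kappa\ge2$.

\begin{definition}[\cite{BFGM,ASFW}]
Let $\langle\cdot\rangle_S$ denote the uniform average over a set $S\subset\R^d$, and let $\bar F=d\,F/\langle\tr F\rangle_S$. The \emph{normalized effective dimension} of $S$ is
\[
\bar d(S)=\frac{2}{d\log\kappa}\,\log\Big\langle\sqrt{\det(\id_d+\kappa\bar F)}\Big\rangle_S .
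\]
The effective dimension is $d\cdot\bar d(S)$. It is called \emph{global} for $S=[-1,1]^d$ and \emph{local} for $S=\cB_\eps(\theta^\star)$.
\end{definition}
It is convenient to separate the normalization from the determinant. For $t>0$ let
\[
\tau_S=\frac wd\langle\tr F\rangle_S,\qquad L(t,\theta)=\frac1d\log\det\big(\id_d+t\,wF(\theta)\big),\qquad L_S(t)=\frac2d\log\big\langle\ee^{dL(t,\cdot)/2}\big\rangle_S .
\]
Then
\begin{equation}\label{eq_dbar}
\bar d(S)\log\kappa=L_S(\kappa/\tau_S).
\end{equation}

\subsection{Global effective dimension}
\begin{theorem}\label{thm_global}
Let $H\ge2$. As $w\to\infty$, uniformly in $\kappa\ge2$,
\[
\bar d\big([-1,1]^d\big)=(1+o(1))\left(1+\frac{(H-1)^2}{H}\,\frac{\log w}{\log\kappa}\right).
\]
\end{theorem}
In particular, $\bar d$ approaches the normalized maximal rank, which is at most one, only if the number of data grows faster than every power of the width.

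\subsection{Local effective dimension}
Let $\bar\eps=\max\{1,\eps\}$ and define
\begin{equation}\label{eq_gain}
G_\ell=\bar\eps^{\,2(H+1-\ell)}\max\Big\{1,\frac{\bar\eps^{\,2(\ell-1)}}{w}\Big\},\qquad \Lambda(t)=\frac1H\sum_{\ell=1}^H\log_+(tG_\ell).
\end{equation}
The first factor of $G_\ell$ is the gain that the layers above $\ell$ can give to the backward signal. The second is the gain that the layers below $\ell$ can give to the forward signal.

\begin{theorem}\label{thm_local}
For every $\delta>0$ there is $C$ such that, for large $w$ and each $\eps\in(0,\sqrt w]$, the following holds with probability at least $1-\delta$ over $\theta^0$. For all $\theta^\star\in\cB_{\eps/2}(\theta^0)$ and all $\kappa\ge2$, the ball $S=\cB_\eps(\theta^\star)$ satisfies
\[
\big|\bar d(S)\log\kappa-\Lambda(\kappa/\tau_S)\big|\le\delta\big(\Lambda(\kappa/\tau_S)+\log\bar\eps\big)+C .
\]
If $\theta^\star=\theta^0$, then also $1/C\le\tau_S\le C$.
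\end{theorem}
Taking $\kappa=w^\alpha$ and $\eps=w^\beta$ with $\alpha>0$ and $\beta\le\frac12$, we obtain
\begin{equation}\label{eq_limit}
\bar d\big(\cB_\eps(\theta^0)\big)\longrightarrow1+\frac1\alpha\Big((H+1)\beta_++\frac1H\sum_{\ell=1}^{H-1}(2\ell\beta-1)_+\Big)\qquad\text{in probability.}
\end{equation}
The limit is piecewise linear in $\beta$. Its slope jumps at $\beta=0$ and at $\beta=1/(2\ell)$ for $2\le\ell\le H-1$.

The next statement involves no randomness, and its centre need not be close to an initialization.

\begin{theorem}\label{thm_any}
Fix $K,\delta>0$ and $\beta\in(0,\frac12]$ such that $J:=1+\lfloor1/(2\beta)\rfloor<H$, and let $\eps=w^\beta$. For large $w$, every $\theta^\star$ with $\|\theta^\star\|_\op\le K$ and every $\kappa\ge2$, the ball $S=\cB_\eps(\theta^\star)$ satisfies $0<\tau_S\le C$ and
\[
\Big(1-\frac JH-\delta\Big)\log\frac{\kappa\,\eps^{2H}}{\tau_S\,w}\ \le\ \bar d(S)\log\kappa\ \le\ (1+\delta)\log\frac{\kappa\,\eps^{2H}}{\tau_S}.
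\]
\end{theorem}
The relative gap between these bounds is $O(\delta+1/(\beta H))$. For fixed $\kappa$, the theorem shows that $\bar d(S)\to\infty$ around every such centre.

\section{Rare networks and the effective dimension}
The upper bounds in the three theorems follow from trace estimates. For the lower bounds we construct networks in which nearly all Fisher eigenvalues saturate these estimates.

\subsection{Amplifying networks}\label{sec_construction}
The construction prescribes $o(d)$ weights almost exactly, which costs little volume. It uses them to amplify the derivatives with respect to all the other weights.

Fix $\iota\in(0,\frac14)$. Choose integers $k\in\{0,\lceil w^\iota\rceil\}$ and $1\le r\le\lceil w^{1-2\iota}\rceil$, and gains $1\le\eta'\le\eta\le\sqrt w$. In every layer, including the input, reserve the same $1+2Hk$ disjoint groups of $r$ coordinates. The remaining $m=w-O(w^{1-\iota})$ coordinates form the \emph{bulk}, and we view $\R^m$ as a subspace of $\R^w$.

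Let $\bo$ be the normalized indicator vector of the bulk. Let $\bc$ be that of the first group, which we call the \emph{collector}. Pair up the other groups, and let the columns of $E=[E_1,\dots,E_H]$, with $E_\ell\in\R^{w\times k}$, be the differences of the normalized indicators within the pairs. Then
\begin{equation}\label{eq_wire}
E^\T E=2\,\id,\qquad E^\T\sigma(Ey)=y\quad\text{for all }y\in\R^{Hk}.
\end{equation}

If $k=0$, set $j=H$. If $k>0$, we require $\eta\ge\log w$ and let $j$ be the largest $\ell\le H$ with $\eta^\ell\le\sqrt m\log w$. In this case we also fix $U\in\R^{m\times k}$ with unit rows whose pairwise inner products are at most $k^{-1/4}$ in absolute value. Such a matrix exists for large $w$, since random rows fail with probability at most $m^2\ee^{-\sqrt k/2}$.

Given bulk matrices $V_1,\dots,V_H\in\R^{m\times m}$, define $\theta^\sharp$ by
\begin{equation}\label{eq_construction}
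W_\ell=V_\ell+\eta\,\bc(\bc+\bo)^\T+\eta\,EE^\T+\mathbf 1\{\ell>j\}\frac{\eta}{\sqrt m}\,UE_\ell^\T,\qquad a=\eta'(\bc+\bo).
\end{equation}
The second term carries the sum of the bulk activations to the output. The third carries a few input coordinates forward. The fourth feeds them into the bulk once they are strong enough to dominate it.

Finally, let $\varrho=w^{-\log w}$. We obtain $\theta$ from $\theta^\sharp$ by adding independent noise, uniform on $[-\varrho,\varrho]$, to each of the $d-Hm^2$ weights outside the bulk matrices. Note that
\begin{equation}\label{eq_cheap}
(d-Hm^2)\log(1/\varrho)=O(w^{2-\iota}\log^2w)=o(d).
\end{equation}
The forward amplitudes and the resulting gains are
\[
A_\ell=\begin{cases}1,&0\le\ell\le j,\\ \eta^\ell/\sqrt m,&\ell>j,\end{cases}\qquad\qquad T_\ell=\big(\eta'\eta^{H-\ell}A_{\ell-1}\big)^2 .
\]

\begin{proposition}\label{prop_amp}
Consider either of the following cases.
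\begin{enumerate}
\item[(a)] The $V_\ell$ have independent centred Gaussian entries with a common variance in $[2/w,3/w]$, and $I=\{1,\dots,H\}$.
\item[(b)] The $V_\ell$ are arbitrary matrices with $\|V_\ell\|\le K$, and $I=\{j+2,\dots,H\}$.
\end{enumerate}
For every $\delta\in(0,1)$ there are $\eta_0$ and $C$ such that, for large $w$ and $\eta\ge\eta_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq_amp}
L(t,\theta)\ge\frac{1-\delta}{H}\sum_{\ell\in I}\log_+(tT_\ell)-C\qquad\text{for all }t>0 .
\end{equation}
\end{proposition}
We prove this in Appendix~\ref{app_amp}.

\subsection{Proof of Theorems~\ref{thm_global}, \ref{thm_local} and~\ref{thm_any}}
We use two elementary facts. First, let $A\succeq0$ and decompose the space into orthogonal subspaces of dimensions at most $N_i$, on which the compressions of $A$ have traces at most $t_i$. Fischer's inequality and the arithmetic--geometric mean inequality give
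\begin{equation}\label{eq_fischer}
\log\det(\id+A)\le\sum_iN_i\log(1+t_i/N_i).
\end{equation}
Second, suppose that a random parameter with density at most $p_{\max}$ lies in a set $\mathcal G\subset S$ with probability at least $\frac12$. Then $\vol\mathcal G\ge1/(2p_{\max})$, so
\begin{equation}\label{eq_volume}
L_S(t)\ge\inf_{\theta\in\mathcal G}L(t,\theta)-\frac2d\log\big(2p_{\max}\vol S\big).
\end{equation}

\begin{lemma}\label{lem_upper}
If $\|\theta'\|_\op\le K$ and $|\theta-\theta'|\le2\eps$, then $L(t,\theta)\le(1+C/w)\Lambda(t)+C$ for all $t>0$.
\end{lemma}
\begin{proof}
We have $\|\theta\|_\op\le C\bar\eps$, hence $|g_\ell|\le C\bar\eps^{\,H+1-\ell}$ for every input. The Jacobian $\partial_xh_\ell=D_\ell W_\ell\,\partial_xh_{\ell-1}$ has operator norm at most $C\bar\eps^{\,\ell}$. Splitting $W_\ell=W'_\ell+(W_\ell-W'_\ell)$ bounds its Frobenius norm by
\[
|\partial_xh_\ell|\le K\,|\partial_xh_{\ell-1}|+2\eps\,\|\partial_xh_{\ell-1}\| .
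\]
Since $|\partial_xh_0|=\sqrt w$, the Gaussian Poincar\'e inequality yields
\[
\E_x|h_\ell-\E_xh_\ell|^2\le\E_x|\partial_xh_\ell|^2\le C(w+\bar\eps^{\,2\ell}).
\]
Thus $wF$ has trace at most $Cw^2G_\ell$ on the subspace $\R^w\otimes(\E_xh_{\ell-1})^\perp$ of the $\ell$-th block. The orthogonal complement of these $H$ subspaces has dimension at most $(H+1)w$, and $\tr(wF)\le Cw^2G_1$ by~\eqref{eq_basic}. Now~\eqref{eq_fischer} gives
\[
d\,L(t,\theta)\le w^2\sum_{\ell=1}^H\log(1+CtG_\ell)+(H+1)w\log(1+CtwG_1),
\]
which implies the claim.
\end{proof}

\begin{lemma}\label{lem_det}
Let $\Gamma\succeq0$ consist of blocks of size $m^2$ indexed by $I$, and have at most $\delta m^2$ eigenvalues below $c$, where $\delta<1$. Let $T=\bigoplus_{\ell\in I}T_\ell\,\id_{m^2}$ with numbers $T_\ell>0$. Then
\[
\log\det\big(\id+t\,T^{1/2}\Gamma T^{1/2}\big)\ge(1-\delta)m^2\sum_{\ell\in I}\log(1+ctT_\ell).
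\]
\end{lemma}
\begin{proof}
We have $\Gamma\succeq c(\id-P)$ for a projection $P$ of rank at most $\delta m^2$. By interlacing, the $i$-th largest eigenvalue of $T^{1/2}\Gamma T^{1/2}$ is at least the $(i+\operatorname{rank}P)$-th largest eigenvalue of $cT$. The omitted eigenvalues of $cT$ contribute at most $\delta m^2\max_\ell\log(1+ctT_\ell)$.
\end{proof}
Passing to a principal submatrix of $A\succeq0$ does not increase $\log\det(\id+A)$. Hence Proposition~\ref{prop_typical}, Lemma~\ref{lem_det} and~\eqref{eq_basic} show that, with probability at least $1-\delta$,
\begin{equation}\label{eq_typical}
\tr F(\lambda\theta^0)\ge cw\quad\text{and}\quad L(t,\lambda\theta^0)\ge(1-\delta)\log_+t-C\qquad\text{for all }t>0,\ \lambda\in[\tfrac14,2].
\end{equation}

\begin{lemma}\label{lem_ball}
Let $\eps\le\sqrt w$, and let $\Delta$ be uniform on $\cB_\eps(0)$ and independent of $\theta^0$.
\begin{enumerate}
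\item[(i)] For $u\ge8$ we have $\PP(\|\Delta\|_\op>u)\le(H+1)\exp(-du^2/(20\eps^2))$. In particular, $\tau_{\cB_\eps(\theta')}\le C$ whenever $\|\theta'\|_\op\le K$.
\item[(ii)] For large $w$, with probability at least $1-\delta$, both bounds in~\eqref{eq_typical} hold at $\theta^0+\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm of a $w\times w$ matrix is at most twice the maximum of its bilinear form over a $\frac14$-net of the sphere with at most $9^w$ points. For a unit vector $v\in\R^d$ we have $\PP(\langle\Delta,v\rangle>u/2)\le\exp(-du^2/(8\eps^2))$. A union bound, together with $d/\eps^2\ge w$ and $\log81<64(\frac18-\frac1{20})$, gives the tail estimate. The bound on $\tau$ then follows from~\eqref{eq_basic}.

The law of $\theta^0+\Delta$ is rotation invariant. We can therefore write $\theta^0+\Delta=\lambda\tilde\theta$, where $\tilde\theta$ has the law of $\theta^0$ and $\lambda>0$ is random. Both $|\theta^0|$ and $|\tilde\theta|$ are $(1+o(1))\sqrt{2Hw}$, while $|\Delta|\le\sqrt w$. So $\lambda\in[\frac14,2]$ with high probability, and~\eqref{eq_typical} applies.
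\end{proof}

In the following proofs we apply the preceding statements with $\delta$ replaced by a small multiple of itself.

\begin{proof}[Proof of Theorem~\ref{thm_local}]
We may assume that $\|\theta^0\|_\op\le3$. Every ball $S$ in the theorem satisfies $\cB_{\eps/2}(\theta^0)\subset S\subset\cB_{2\eps}(\theta^0)$. Lemma~\ref{lem_upper} and~\eqref{eq_dbar} give the upper bound on $\bar d(S)$. For $\theta^\star=\theta^0$, the bounds on $\tau_S$ follow from Lemma~\ref{lem_ball} and Markov's inequality.

For the lower bound let $\varsigma^2=\eps^2/(64d)\le1/(64w)$. Use the construction of Section~\ref{sec_construction} with $r=1$ and $\eta'=\eta$. Take $V_\ell$ to be the bulk part of $W^0_\ell$ plus independent $\cN(0,\varsigma^2)$ entries, so that we are in case~(a) of Proposition~\ref{prop_amp}. The Gaussian perturbation has norm at most $\eps/4$ with high probability.

The weights outside the bulk matrices lie in $O(k+1)$ rows and columns. In $\theta^0$, each of these has norm at most $3$. Together with~\eqref{eq_construction}, this shows that these weights of $\theta$ and $\theta^0$ are at distance at most $C_1\eta\sqrt{k+1}$, where $C_1\ge1$ depends only on $H$. We choose
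\[
\eta=\frac{\eps}{4C_1\sqrt{k+1}},
\]
so that $\theta\in\cB_{\eps/2}(\theta^0)$ with high probability. Given $\theta^0$, the density of $\theta$ is at most $p_{\max}=(2\pi\varsigma^2)^{-Hm^2/2}(2\varrho)^{-(d-Hm^2)}$. Since $\vol S\le(2\pi\ee\,\eps^2/d)^{d/2}$ and $\eps^2\le d$, estimate~\eqref{eq_cheap} gives
\begin{equation}\label{eq_density}
p_{\max}\vol S\le\ee^{Cd}.
\end{equation}
We now distinguish three ranges of $\eps$.
\begin{enumerate}
\item If $\eps\ge w^{1/(2H)}$, take $k=\lceil w^\iota\rceil$ with $\iota=\delta/(6H^2)$. Then $\eta\ge\eps w^{-\iota}\ge\log w$. The definition of $j$ gives $A_\ell\ge\max\{1,\eta^\ell/\sqrt w\}/\log w$. Hence $T_\ell\ge G_\ell\,w^{-3H\iota}\ge G_\ell\,\eps^{-\delta}$.
\item If $4C_1\eta_0\le\eps<w^{1/(2H)}$, take $k=0$. The maximum in~\eqref{eq_gain} equals one, so $T_\ell\ge G_\ell/C$.
\item If $\eps<4C_1\eta_0$, then $G_\ell\le C$. Here we instead obtain $\theta$ by adding independent $\cN(0,\varsigma^2)$ entries to all of $\theta^0$, and use~\eqref{eq_typical} in place of~\eqref{eq_amp}. Estimate~\eqref{eq_density} still holds.
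\end{enumerate}
In each range, with probability at least $1-\delta/4$, the parameter $\theta$ lies in
\[
\mathcal G=\big\{\theta\in\cB_{\eps/2}(\theta^0):\ L(t,\theta)\ge(1-\delta)\Lambda(t)-\delta\log\bar\eps-C\ \text{ for all }t>0\big\}.
\]
By Markov's inequality, $\PP(\theta\in\mathcal G\mid\theta^0)\ge\frac12$ with probability at least $1-\delta/2$. The set $\mathcal G$ is contained in every ball $S$ under consideration. Thus $\tau_S>0$, and~\eqref{eq_volume}, \eqref{eq_density} and~\eqref{eq_dbar} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_any}]
Lemma~\ref{lem_ball} gives $\tau_S\le C$. As $2H\beta>1$, both logarithms in the theorem are at least $c\log w$, so additive constants are negligible. The upper bound follows from Lemma~\ref{lem_upper} and $G_\ell\le\eps^{2H}$.

For the lower bound, repeat the preceding construction around $\theta^\star$, with $k=\lceil w^\iota\rceil$ and with $C_1$ depending also on $K$. With high probability $\theta\in S$ and $\|V_\ell\|\le K+1$, so case~(b) of Proposition~\ref{prop_amp} applies. Choose $\iota$ so small that $J(\beta-\iota)>\frac12$. Then $j\le J-1$, and $I$ contains the $H-J$ layers $\ell>J$. For these layers,
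\[
T_\ell=\eta^{2H}/m\ge\eps^{2H}w^{-1-2H\iota}.
\]
For sufficiently small $\iota$, the claim follows from~\eqref{eq_amp}, \eqref{eq_volume} and~\eqref{eq_density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_global}]
By homogeneity, $\bar d([-R,R]^d)$ does not depend on $R>0$. First take $S=[-R,R]^d$ with $R=w^{-1/2}$. For a uniform point of $S$, all moments of $\|\theta\|_\op$ are bounded. Given $h_{\ell-1}$, each entry of $z_\ell$ is symmetric with variance $|h_{\ell-1}|^2/(3w)$, so $\langle\E_x|h_H|^2\rangle_S=6^{-H}w$. By~\eqref{eq_basic}, we have $c\le\tau_S\le C$.

Everywhere in $S$ we have $|W_\ell|\le\sqrt w$ and $|a|\le1$. Thus $|g_\ell|^2\le w^{H-\ell}$. Since $\E_x|W_1x|^2=|W_1|^2$, we also have $\E_x|h_\ell|^2\le w^\ell$ for $\ell\ge1$. Applying~\eqref{eq_fischer} to the layers gives
\[
d\,L(t,\theta)\le w^2\log(1+tw^{H-1})+(H-1)w^2\log(1+tw^{H-2})+w\log(1+tw^H).
\]
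As $(H-1)+(H-1)(H-2)=(H-1)^2$, this proves the upper bound.

For the lower bound take $R=w^{-1/2+3\iota}$, so that $\tau_S\le Cw^{6H\iota}$. Use the construction with
\[
k=\lceil w^\iota\rceil,\qquad r=\lceil w^{1-2\iota}\rceil,\qquad\eta=\sqrt w,\qquad\eta'=1,
\]
and with $\cN(0,2/w)$ bulk entries. The other entries of $\theta^\sharp$ are at most $\eta/r\le w^{-1/2+2\iota}$ in absolute value, so $\theta\in S$ with high probability. Here $j=1$, $T_1=w^{H-1}$, and $T_\ell\ge w^{H-2}$ for $\ell\ge2$. By~\eqref{eq_cheap}, $p_{\max}\vol S\le(Cw^{3\iota})^d$. Proposition~\ref{prop_amp}(a) and~\eqref{eq_volume} now yield
\[
\bar d(S)\log\kappa\ge(1-\delta)\Big(\log\kappa+\frac{(H-1)^2}H\log w\Big)-6(H+1)\iota\log w-C .
\]
Since $\delta$ and $\iota$ are arbitrarily small, the theorem follows.
\end{proof}

\subsection{Remarks on the formulas}
At a single parameter, the trace normalization forces $\bar d\le\log(1+\kappa)/\log\kappa$. On a set, it constrains only the average trace, which exponentially rare networks do not affect. This is why $\bar d$ can be large. For fixed $\kappa$, Theorem~\ref{thm_global} gives a global effective dimension of order $Hd\log d$. This has the same form as the general upper bound on the VC dimension of ReLU networks~\cite{BHLM}.

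Radii larger than one arise naturally. The generalization bound in~\cite{ASFW} concerns a ball that is fixed before the data are drawn. An obvious choice is a ball around the initialization that is large enough to contain the trained network. Suppose that the network linearized at $\theta^0$ is to fit $n$ random signs, and let $\mathsf K$ be the Gram matrix of the $n$ gradients, assumed invertible. The shortest displacement that does so has mean square length at least $\tr\mathsf K^{-1}\ge n^2/\tr\mathsf K$. By~\eqref{eq_basic} this is at least of order $n/w$. For such data, the required radius therefore diverges when there are many more data than neurons.

\section{Midpoint and Monte Carlo approximations}
We now compare the effective dimension with the quantities that are computed in its place. The midpoint approximation is $\bar d(\{\theta^0\})$. The Monte Carlo approximation is $\bar d(\{\theta_1,\dots,\theta_N\})$, where the $\theta_i$ are drawn independently and uniformly from $\cB_\eps(\theta^0)$.

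\begin{proposition}\label{prop_MC}
Let $\delta>0$, $\eps\le\sqrt w$ and $1\le N\le\exp(d/\eps^2)$. Let $S$ be $\{\theta^0\}$ or $\{\theta_1,\dots,\theta_N\}$. For large $w$, with probability at least $1-\delta$,
\[
1-\delta-\frac C{\log\kappa}\le\bar d(S)\le1+\frac C{\log\kappa}\qquad\text{for all }\kappa\ge2 .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem_ball}(i) with $u=8$ and a union bound, with high probability all points of $S$ satisfy $\|\theta\|_\op\le11$. Then $\tau_S\le C$, and~\eqref{eq_basic} and~\eqref{eq_fischer} give $L_S(t)\le\log(1+Ct)$. By~\eqref{eq_typical}, Lemma~\ref{lem_ball}(ii) and Markov's inequality, with probability at least $1-\delta/2$ at least half of the points satisfy both bounds in~\eqref{eq_typical}. Then $\tau_S\ge c$ and $L_S(t)\ge(1-\delta)\log_+t-C$. Conclude with~\eqref{eq_dbar}.
\end{proof}

The range of $N$ always includes $\ee^{w}$. For bounded $\eps$ and $w,\kappa\to\infty$, Proposition~\ref{prop_MC} and Theorem~\ref{thm_local} justify the midpoint approximation in our model. For $\kappa=w^\alpha$ and $\eps=w^\beta$ with $0<\beta\le\frac12$, both approximations still tend to one, while the true value~\eqref{eq_limit} is at least $1+(H+1)\beta/\alpha$. Agreement between the two approximations is therefore no certificate that either is accurate.

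\section{Discussion}
For wide ReLU networks, the normalized effective dimension is not in general a proportion of active parameters. On a ball of bounded radius around the initialization it reflects the typical Fisher spectrum. On larger balls, and globally, it measures how strongly a few exceptional neurons can amplify the derivatives with respect to the other weights. If a proportion is wanted, one can normalize the Fisher information by its trace at each parameter separately, which restores the bound $\bar d\le\log(1+\kappa)/\log\kappa$.

Our results are asymptotic in the width, with no explicit rate. They assume fixed depth, isotropic Gaussian inputs of dimension $w$ and a regression likelihood. They do not contradict the small values measured in~\cite{ASFW}, which concern trained classifiers on image data, a small radius and an approximate Fisher information. Anisotropic inputs and softmax outputs, which saturate when amplified, may lead to different exponents. We leave these cases open.

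\appendix
\section{Proof of Proposition~\ref{prop_typical}}\label{app_typical}
We pair the gradient with test functions chosen so that the matrix of pairings is nearly triangular, with a diagonal that rarely comes close to zero.

In this appendix we multiply $a$ by $\sqrt w$, so that $a\sim\cN(0,2\,\id_w)$, and rescale $b_\ell$ and $g_\ell$ accordingly. We write $X=O_*(t_w)$ if $X/t_w$ is bounded in $L^p$ for every finite $p$. Let $x_1,\dots,x_N$ be independent inputs, where $N$ is fixed.

\subsection{A law of large numbers}
Let $P_\ell$ be the projection onto the span of $h_{\ell-1}(x_1),\dots,h_{\ell-1}(x_N)$. Let $W'_\ell$ be an independent copy of $W_\ell$ and put $\hat W_\ell=W_\ell(\id-P_\ell)+W'_\ell P_\ell$. Given the inputs and all matrices of lower index, $\hat W_\ell$ has the law of $W_\ell$. It is also independent of $W_\ell P_\ell$, which determines the vectors $z_\ell(x_p)$. Hence the $\hat W_\ell$ are independent of each other, of $a$, and of the forward pass on these inputs. Let $\hat b_\ell$ and $\hat g_\ell$ be the \emph{decoupled} backward vectors, computed with $\hat W$ in place of $W$ and with the original gates.

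We reveal the randomness in stages:
\begin{itemize}
\item stage $0$ consists of the inputs;
\item stage $\ell\le H$ consists of the vectors $z_\ell(x_p)$, together with $a$ if $\ell=H$;
\item stage $2H-\ell$, for $1\le\ell<H$, consists of the vectors $\hat b_\ell(x_p)$.
\end{itemize}
Given the earlier stages, the new variables are centred Gaussian and i.i.d.\ across the $w$ neurons. Their covariance across inputs is $2/w$ times the Gram matrix of the $h_{\ell-1}(x_p)$ in the case of $z_\ell$, and of the $\hat g_{\ell+1}(x_p)$ in the case of $\hat b_\ell$.

To describe the limit, let $\rho_0=0$ and $\pi_{H+1}=1$. For layer $\ell$, take independent standard Gaussians $\mu,\nu,\zeta_p,\omega_p$ and set
\[
Z_p=\sqrt{2\rho_{\ell-1}}\,\mu+\sqrt{2(1-\rho_{\ell-1})}\,\zeta_p,\qquad Y_p=\sqrt{2\pi_{\ell+1}}\,\nu+\sqrt{2(1-\pi_{\ell+1})}\,\omega_p .
\]
Define recursively $\rho_\ell=\E[\sigma(Z_1)\sigma(Z_2)]$ and $\pi_\ell=2\pi_{\ell+1}\PP(Z_1>0,Z_2>0)$. By induction, $\rho_\ell,\pi_\ell\in[0,1)$ for $1\le\ell\le H$.

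\begin{lemma}\label{lem_LLN}
Let $q:\R^N\times\R^N\to\R$ be a polynomial in its second argument, whose coefficients are Borel functions of polynomial growth in the first. Then
\begin{equation}\label{eq_LLN}
\frac1w\sum_{i=1}^wq\big((z_{\ell,i}(x_p))_p,(\hat b_{\ell,i}(x_p))_p\big)=\E\,q(Z,Y)+O_*(w^{-1/2}),
\end{equation}
and the same holds with $b$ in place of $\hat b$. If $D$ is a matrix determined by the forward pass with $\|D\|\le1$, then
\begin{equation}\label{eq_decouple}
\langle b_\ell(x_p),D\,b_\ell(x_{p'})\rangle-\langle\hat b_\ell(x_p),D\,\hat b_\ell(x_{p'})\rangle=O_*(1).
\end{equation}
\end{lemma}
\begin{proof}
First let $q$ depend only on its first argument, and use induction on $\ell$. The conditional covariance $\Sigma$ of a neuron equals $\Sigma_0+O_*(w^{-1/2})$, where $\Sigma_0$ is the covariance of $Z$. This is standard for $\ell=1$ and follows from the induction hypothesis otherwise. The matrix $\Sigma_0$ is nonsingular. So the Gaussian expectation $\Psi(\Sigma)$ of $q$ is smooth near $\Sigma_0$, and it grows polynomially. Therefore
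\[
|\Psi(\Sigma)-\Psi(\Sigma_0)|\le C|\Sigma-\Sigma_0|(1+|\Sigma|)^C=O_*(w^{-1/2}).
\]
The average differs from $\Psi(\Sigma)$ by $O_*(w^{-1/2})$, by the Marcinkiewicz--Zygmund inequality applied conditionally.

For general $q$ use downward induction on $\ell$. Condition on the forward pass and, if $\ell<H$, on the backward vectors of higher index. The conditional mean of the average is a finite sum of products. Each product consists of an average of the kind just treated and a polynomial in the conditional covariance of $\hat b_\ell$. This covariance equals that of $Y$ up to $O_*(w^{-1/2})$, by the induction hypothesis, and exactly if $\ell=H$. The fluctuation around the conditional mean is bounded as before. This proves~\eqref{eq_LLN}.

Next write $b_\ell(x_p)=B_pa$ and $\hat b_\ell(x_p)=\hat B_pa$. These matrices are independent of $a$ and have operator norm $O_*(1)$. Each $W_i-\hat W_i$ has rank at most $N$, so $B_p-\hat B_p$ has rank at most $HN$. It follows that $|b_\ell(x_p)-\hat b_\ell(x_p)|=O_*(1)$. Since $q$ is polynomial in its second argument, the Cauchy--Schwarz inequality shows that replacing $\hat b$ by $b$ changes the average in~\eqref{eq_LLN} by $O_*(w^{-1/2})$. Finally, the left-hand side of~\eqref{eq_decouple} is a quadratic form in $a$. Its matrix is independent of $a$, has bounded rank and has norm $O_*(1)$, which proves~\eqref{eq_decouple}.
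\end{proof}
In particular $\E_x|h_H|^2/w\to1$ in probability, which is the last assertion of Proposition~\ref{prop_typical}.

\subsection{Test functions}
Let $\He_2(t)=t^2-1$ and $\He_3(t)=t^3-3t$ be Hermite polynomials, and put
\[
\tilde z_\ell(x,x')=\frac{z_\ell(x)-z_\ell(x')}{2\sqrt{1-\rho_{\ell-1}}}.
\]
To each function $u(x)$ in the table below we attach the difference $u(x,x')=u(x)-u(x')$ and a test function $v(x,x')$. Products of vectors are entrywise.
\[
\def\arraystretch{1.3}
\begin{array}{l|l|c|l}
u(x)&v(x,x')&\text{stage}&\chi,\text{ up to a positive constant}\\ \hline
h_0&x-x'&0&1\\
h_\ell,\ \ell\ge1&\He_2(\tilde z_\ell)&\ell&\varphi(\hat\mu)\\
s_\ell&\He_3(\tilde z_\ell)&\ell&(\hat\mu^2-1)\varphi(\hat\mu)\\
g_H&a\,\He_3(\tilde z_H)&H&\nu^2(\hat\mu^2-1)\varphi(\hat\mu)\\
g_\ell,\ \ell<H&(s_\ell(x)-s_\ell(x'))(b_\ell(x)-b_\ell(x'))&2H-\ell&\Phi(\hat\mu)(1-\Phi(\hat\mu))
\end{array}
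\]
Here $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\hat\mu=\mu\sqrt{\rho_{\ell-1}/(1-\rho_{\ell-1})}$.

To define the last column, substitute the limit variables $(Z_p,Y_p)$ into one coordinate of $u(x_p,x_{p'})$ and $v(x_p,x_{p'})$. Call the results $u_{pp'}$ and $v_{pp'}$. In the first row, substitute independent standard Gaussians instead. Given $(\mu,\nu)$, both variables have mean zero, and we set
\[
\chi=\E[u_{12}v_{13}\mid\mu,\nu].
\]
The second, third and fourth rows follow from $\E_{\zeta_3}\He_p((\zeta_1-\zeta_3)/\sqrt2)=2^{-p/2}\He_p(\zeta_1)$ and the identities
\[
\E\big[(\zeta+t)_+\He_2(\zeta)\big]=\varphi(t),\qquad\E\big[\mathbf 1\{\zeta+t>0\}\He_3(\zeta)\big]=(t^2-1)\varphi(t).
\]
In the last row, $\chi$ is the product of the conditional variances of the gate and of $Y_1$. The latter is $2(1-\pi_{\ell+1})>0$. In every row, $\chi\ne0$ almost surely.

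For any row define
\[
\xi^u=w^{-1/2}\langle u(x_1,x_3),u(x_2,x_4)\rangle,\qquad\xi^v=w^{-1/2}\langle v(x_1,x_5),v(x_2,x_6)\rangle .
\]
Decoupling affects only the last row. By~\eqref{eq_decouple}, it changes these variables by $O_*(w^{-1/2})$.

\begin{lemma}\label{lem_probe}
Let $\cP$ be generated by the stages preceding that of the given row. The decoupled variables satisfy $\xi^u,\xi^v=O_*(1)$ and
\[
\E[\xi^v\mid\cP]=O_*(w^{-1/2}),\qquad\E[\xi^u\xi^v\mid\cP]=\E\chi^2+O_*(w^{-1/2}).
\]
\end{lemma}
\begin{proof}
The first row is a direct computation with independent Gaussians. For the others, $\E[u_{13}u_{24}]=\E[v_{15}v_{26}]=0$, so~\eqref{eq_LLN} gives $\xi^u,\xi^v=O_*(1)$. Let $X_i$ and $X'_i$ be the $i$-th summands of the inner products defining $\xi^u$ and $\xi^v$. Given $\cP$, the pairs $(X_i,X'_i)$ are independent.

Consider the three Hermite rows. The pair $(\tilde z_{\ell,i}(x_1,x_5),\tilde z_{\ell,i}(x_2,x_6))$ is conditionally Gaussian with covariance $\id_2+O_*(w^{-1/2})$. The expectation of the product of its two Hermite polynomials is a polynomial in this covariance, and it vanishes at $\id_2$. By Gaussian integration by parts, its first derivatives there are $(\E\He_p')^2$ and $\frac12\E\He_p''\,\E\He_p$. Both vanish for $p\ge2$. Thus $\E[X'_i\mid\cP]=O_*(1/w)$, and this quantity does not depend on $i$.

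In the last row,
\[
\E[X'_i\mid\cP]=s_{\ell,i}(x_1,x_5)\,s_{\ell,i}(x_2,x_6)\cdot\tfrac2w\big\langle\hat g_{\ell+1}(x_1,x_5),\hat g_{\ell+1}(x_2,x_6)\big\rangle .
\]
By~\eqref{eq_LLN}, the last factor is $O_*(w^{-1/2})$, and the sum of the gate factors over $i$ is $O_*(\sqrt w)$.

In all cases, both $\E[\xi^v\mid\cP]$ and $\max_i|\E[X'_i\mid\cP]|$ are $O_*(w^{-1/2})$. Conditional independence gives
\[
\E[\xi^u\xi^v\mid\cP]=\E[\xi^u\mid\cP]\,\E[\xi^v\mid\cP]+\E\Big[\frac1w\sum_iX_iX'_i\Bigm|\cP\Big]-\frac1w\sum_i\E[X_i\mid\cP]\,\E[X'_i\mid\cP].
\]
The first and last terms are $O_*(w^{-1/2})$. By~\eqref{eq_LLN}, the middle term is $\E[u_{13}u_{24}v_{15}v_{26}]+O_*(w^{-1/2})$, and this expectation equals $\E\chi^2$.
\end{proof}

\subsection{The matrix of pairings}
We treat the two matrices of Proposition~\ref{prop_typical} together. Let $u_\ell=g_\ell$ for all $\ell$, or $u_\ell=s_\ell$ for all $\ell$, and let $u'_\ell=h_{\ell-1}$. Denote the corresponding entries of the table by $v_\ell,\chi_\ell$ and $v'_\ell,\chi'_\ell$. With a bar denoting the average over the second input, put
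\[
\phi_\ell=\bar u_\ell\otimes\bar u'_\ell,\qquad\psi_\ell=\bar v_\ell\otimes\bar v'_\ell,\qquad M_{\ell k}=\E_x[\phi_\ell\psi_k^\T].
\]
Here $\bar u=u-\E_xu$. The quadratic forms of $\Gamma(\phi)$ and $\Gamma((u_\ell\otimes u'_\ell)_\ell)$ agree on vectors whose $\ell$-th block is orthogonal to $\E_xu_\ell\otimes\R^w$ and to $\R^w\otimes\E_xu'_\ell$ for every $\ell$. These vectors form a subspace of codimension at most $2Hw$, so it suffices to study $\Gamma(\phi)$.

Expanding the squared Frobenius norm gives
\begin{equation}\label{eq_four}
w^{-2}\,\E|M_{\ell k}|^2=\E\big[\xi^{u_\ell}\,\xi^{u'_\ell}\,\xi^{v_k}\,\xi^{v'_k}\big],
\end{equation}
where the four factors share $x_1,x_2$ and use disjoint pairs of further inputs. We may decouple at the cost of $o(1)$. By Lemma~\ref{lem_probe}, the right-hand side is bounded.

Write $\ell\prec k$ if the stage of $u_k$ is later than that of $u_\ell$. This is a total order on the layers. If $\ell\prec k$, the stage of $v_k$ is strictly later than those of the other three factors. Conditioning on the earlier stages shows that~\eqref{eq_four} tends to zero. If $\ell=k$, two applications of the last estimate in Lemma~\ref{lem_probe} show that~\eqref{eq_four} tends to $\E\chi_\ell^2\,\E\chi_\ell'^{\,2}$.

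Now consider the $w^2$ diagonal entries of $M_{\ell\ell}$. Their empirical $p$-th moment is the expectation, over the inputs only, of
\[
\Big(\frac1w\sum_i\prod_{q=1}^pu_{\ell,i}(x_q,\cdot)\,v_{\ell,i}(x_q,\cdot)\Big)\Big(\frac1w\sum_i\prod_{q=1}^pu'_{\ell,i}(x_q,\cdot)\,v'_{\ell,i}(x_q,\cdot)\Big),
\]
where each dot stands for a new independent input. By Lemma~\ref{lem_LLN}, this moment tends to $\E\chi_\ell^p\,\E\chi_\ell'^{\,p}$ in $L^1$. This has two consequences.

First, comparing $p=2$ with the limit of~\eqref{eq_four}, the off-diagonal part of $M_{\ell\ell}$ has expected squared norm $o(w^2)$. Second, the empirical law of the diagonal entries converges weakly, in probability, to that of a product of independent copies of $\chi_\ell$ and $\chi'_\ell$. Indeed, this law has exponential tails, so it is determined by its moments. It has no atom at zero.

We have shown that $M=M_0+M_1+M_2$, where $M_0$ is the diagonal of $M$, the matrix $M_1$ consists of the blocks $M_{\ell k}$ with $k\prec\ell$, and
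\[
\E|M_1|^2\le Cw^2,\qquad\E|M_2|^2=o(w^2).
\]
Also $\E\tr\Gamma(\psi)\le Cw^2$, by Jensen's inequality and Lemma~\ref{lem_LLN}.

Fix $\delta>0$. By these facts and Markov's inequality, there are constants $c_0,C_0>0$ such that, with probability at least $1-\delta$, some subspace $\mathcal U$ of codimension at most $\delta w^2$ has the following property. Every $y=(y_\ell)_\ell\in\mathcal U$ satisfies, for all $\ell$,
\[
|M_0y_\ell|\ge c_0|y_\ell|,\qquad|M_1y_\ell|\le C_0|y_\ell|,\qquad|M_2y|\le o(1)|y|,\qquad y^\T\Gamma(\psi)y\le C_0|y|^2 .
\]
To obtain $\mathcal U$, discard the coordinates where $M_0$ is small, and the leading singular directions of the block columns of $M_1$, of $M_2$ and of $\Gamma(\psi)$. For $y\in\mathcal U$, triangularity gives
\[
c_0|y_\ell|\le|(M_0+M_1)y|+C_0\sum_{k\prec\ell}|y_k| .
\]
Induction along $\prec$ yields $|y|\le C|(M_0+M_1)y|$, and hence $|y|\le C|My|$ for large $w$. By the Cauchy--Schwarz inequality, $y'=My$ satisfies
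\[
|y'|^4=\big(\E_x[\langle y',\phi\rangle\langle y,\psi\rangle]\big)^2\le y'^\T\Gamma(\phi)y'\cdot C_0|y|^2\le C\,|y'|^2\;y'^\T\Gamma(\phi)y' .
\]
Thus $\Gamma(\phi)\ge c$ as a quadratic form on $M\mathcal U$, which has the same dimension as $\mathcal U$. The min--max principle proves the assertion on the two matrices.

Finally let $\ell<H$, and let $\mathcal S$ be spanned by the eigenvectors of $\Gamma(h_\ell)$ with eigenvalues below $c/4$. Since $|s_{\ell+1}|^2\le w$, the compression of $\Gamma(s_{\ell+1}\otimes h_\ell)$ to $\R^w\otimes\mathcal S$ has mean eigenvalue at most $c/4$. At least half of its eigenvalues are therefore below $c$. By the min--max principle, $\frac12w\dim\mathcal S\le\delta w^2$. Rescaling $\delta$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop_amp}}\label{app_amp}
We compare the derivatives with respect to the bulk weights with simpler functions whose Gram matrix we can bound. A superscript $\bk$ denotes the bulk part of a vector, and a superscript $\sharp$ refers to the network $\theta^\sharp$.

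In case~(a), $\|V_\ell\|\le4$ for all $\ell$ with high probability. We take $K=4$ and restrict all expectations to this event. In this case the $V_\ell$ are a deterministic multiple, between $1-o(1)$ and $2$, of the matrices of an initialization of width $m$. By homogeneity, Proposition~\ref{prop_typical} and Lemma~\ref{lem_LLN} apply to them.

The vectors $y_\ell=E_\ell^\T x\sim\cN(0,2\,\id_k)$ are independent of each other and of $x^\bk$. Define $h_0^\circ=x^\bk$ and
\[
z_\ell^\circ=\begin{cases}V_\ell h^\circ_{\ell-1},&\ell\le j,\\ Uy_\ell,&\ell>j,\end{cases}\qquad h_\ell^\circ=\sigma(z^\circ_\ell),\qquad s^\circ_\ell=\mathbf 1\{z^\circ_\ell>0\},\qquad\phi_\ell^\circ=s^\circ_\ell\otimes h^\circ_{\ell-1}.
\]

\subsection{The Gram matrix of the comparison functions}
We claim that, with probability at least $1-\delta$, the matrix $\Gamma((\phi^\circ_\ell)_{\ell\in I})$ has at most $\delta m^2$ eigenvalues below some constant $c>0$.

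Let $\ell>j$. By the Hermite expansion, $\operatorname{Cov}(s^\circ_\ell)$ and $\Gamma(h^\circ_\ell)$ are sums of the entrywise powers $(UU^\T)^{\odot p}\succeq0$ with nonnegative coefficients that do not depend on $w$. The coefficient is positive for every odd $p$ in the first case and for every even $p$ in the second. For fixed $p>8/\iota$ we have $mk^{-p/4}\le\frac12$, so $(UU^\T)^{\odot p}\succeq\frac12\id$ by diagonal dominance. Hence
\begin{equation}\label{eq_hermite}
\operatorname{Cov}(s^\circ_\ell)\succeq c\,\id\qquad\text{and}\qquad\Gamma(h^\circ_\ell)\succeq c\,\id\qquad(\ell>j).
\end{equation}

Restrict the quadratic form to vectors whose blocks $\ell>j$ are orthogonal to $\bo\otimes\R^m$. This costs at most $Hm$ dimensions. On these vectors we may replace $s^\circ_\ell$ by its centred version for $\ell>j$, because its mean is a multiple of $\bo$. The $\ell$-th block then has mean zero given $x^\bk,y_1,\dots,y_{\ell-1}$, so it is orthogonal to all earlier blocks. The quadratic form therefore agrees with that of
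\[
\Gamma\big((\phi^\circ_\ell)_{\ell\le j}\big)\oplus\bigoplus_{\ell>j}\operatorname{Cov}(s^\circ_\ell)\otimes\Gamma(h^\circ_{\ell-1}).
\]
The blocks with $\ell\ge j+2$ are bounded below by~\eqref{eq_hermite}, which settles case~(b). In case~(a), Proposition~\ref{prop_typical} controls the first summand and, if $j<H$, the factor $\Gamma(h^\circ_j)$. This proves the claim.

\subsection{Comparison with the network}
All weight matrices have norm at most $w$, and $\varrho$ is smaller than every negative power of $w$. Hence $|z_\ell-z_\ell^\sharp|\le w^{-2}|x|$ for large $w$. Likewise, computing the backward vectors with the gates of $\theta$ but the weights of $\theta^\sharp$ changes them by at most $w^{-2}$.

\paragraph{Forward pass.}
By~\eqref{eq_wire} we have $E^\T h^\sharp_\ell=\eta^\ell E^\T x$. Therefore $z^{\sharp\bk}_\ell=z^\circ_\ell$ for $\ell\le j$, and
\[
z_\ell^{\sharp\bk}=V_\ell h^{\sharp\bk}_{\ell-1}+A_\ell\,Uy_\ell\qquad(\ell>j).
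\]
Moreover, $A_\ell/A_{\ell-1}\ge\log w$ for $\ell>j$. Let $Q=|x|+\sum_{\ell>j}|Uy_\ell|$, so that $\E_xQ^4\le Cm^2$. Induction on $\ell$ gives
\begin{equation}\label{eq_forward}
|h^\circ_\ell|\le CQ,\qquad\big|z^\bk_\ell/A_\ell-z^\circ_\ell\big|\le\frac{CQ}{\log w}.
\end{equation}
The second bound also holds with $h$ in place of $z$, and for $\theta^\sharp$ in place of $\theta$.

\paragraph{Gates.}
Let $\ell\in I$. For every fixed $\lambda>0$, estimate~\eqref{eq_forward} implies
\[
|s^\bk_\ell-s^\circ_\ell|^2\le\#\{i:|z^\circ_{\ell,i}|\le\lambda\}+\frac{CQ^2}{\lambda^2\log^2w}.
\]
The first term has expectation at most $(C\lambda+o(1))m$. For $\ell>j$ this holds because the entries of $z^\circ_\ell$ are $\cN(0,2)$. For $\ell\le j$, which occurs only in case~(a), it follows from Lemma~\ref{lem_LLN}. Since $\lambda$ is arbitrary, the bounded variable $|s^\bk_\ell-s^\circ_\ell|^2/m$ tends to zero in probability, jointly over the weights and the input.

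\paragraph{Collectors.}
For $\ell\in I$, let $\mathcal E_\ell$ be the event that all collector neurons of $\theta$ in the layers $\ell+1,\dots,H$ are active. We show that $\PP(\mathcal E_\ell)\to1$.

First, $|h^\circ_\ell|^2\ge m/2$ with high probability. For $\ell\le j$ this follows from Lemma~\ref{lem_LLN}. For $\ell>j$ it follows from Chebyshev's inequality: the squared entries have mean one and, by the Hermite expansion, pairwise covariances at most $Ck^{-1/4}$. Activations are nonnegative and $\eta,A_\ell\ge1$. So~\eqref{eq_construction} and~\eqref{eq_forward} give, with high probability and for all $\ell'>\ell$,
\[
\langle\bc,z^\sharp_{\ell'}\rangle\ge\langle\bo,h^\sharp_\ell\rangle\ge\frac{|h^{\sharp\bk}_\ell|}{A_\ell\sqrt m}\ge\frac12 .
\]
In $\theta^\sharp$, the collector neurons of a layer share one preactivation, which is thus at least $1/(2\sqrt w)$. With high probability this exceeds the effect $w^{-2}|x|$ of the noise.

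\paragraph{Backward pass.}
Put $B_\ell=\eta'\eta^{H-\ell}$, and backpropagate with the gates of $\theta$ and the weights of $\theta^\sharp$. By~\eqref{eq_construction}, the collector part of $b_\ell$ is a multiple $B'_\ell\,\bc$ of $\bc$. We have $B'_H=\eta'$ and $b_H^\bk=\eta'\bo$, and
\[
B'_\ell=\eta\,B'_{\ell+1}\langle\bc,D_{\ell+1}\bc\rangle,\qquad b^\bk_\ell=B'_\ell\,\bo+V_{\ell+1}^\T D_{\ell+1}b^\bk_{\ell+1}.
\]
Thus $0\le B'_\ell\le B_\ell$, and $B'_\ell=B_\ell$ on $\mathcal E_\ell$. By induction, $|b^\bk_\ell|\le CB_\ell$ and $|b^\bk_\ell-B'_\ell\bo|\le CB_\ell/\eta$. Restoring the noise, we find for the network $\theta$ and $\ell\in I$ that
\begin{equation}\label{eq_backward}
\Big|\frac{\sqrt m}{B_\ell}\,g^\bk_\ell-s^\circ_\ell\Big|\le\sqrt m\,\Big(\frac C\eta+\mathbf 1_{\mathcal E_\ell^{\mathrm c}}\Big)+|s^\bk_\ell-s^\circ_\ell| .
\end{equation}

\subsection{Conclusion}
For $\ell\in I$ define
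\[
\phi_\ell=\sqrt{m/T_\ell}\;\nabla_{V_\ell}f=\frac{\sqrt m}{B_\ell}\,g^\bk_\ell\otimes\frac{h^\bk_{\ell-1}}{A_{\ell-1}} .
\]
Estimates~\eqref{eq_forward} and~\eqref{eq_backward}, the Cauchy--Schwarz inequality and $\E_xQ^4\le Cm^2$ give
\[
\E\tr\Gamma(\phi-\phi^\circ)\le\big(C\eta^{-2}+o(1)\big)m^2 .
\]
Let $c$ be the constant obtained above for $\Gamma(\phi^\circ)$. If $\eta_0$ and $w$ are large, then $\tr\Gamma(\phi-\phi^\circ)\le\delta cm^2/4$ with probability at least $1-\delta$. In that case $\Gamma(\phi-\phi^\circ)$ has at most $\delta m^2$ eigenvalues above $c/4$.

By the triangle inequality in $L^2$, with probability at least $1-3\delta$ we have $\Gamma(\phi)\ge c/4$ as a quadratic form on a subspace of codimension at most $2\delta m^2$. The principal submatrix of $wF(\theta)$ belonging to the matrices $V_\ell$ with $\ell\in I$ equals $\frac wm\,T^{1/2}\Gamma(\phi)T^{1/2}$. Since $Hm^2/d\to1$, Lemma~\ref{lem_det} gives~\eqref{eq_amp} after rescaling $\delta$. \qed

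\end{document}
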